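\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\LATE}{\mathit{LATE}}

\begin{document}
\title{Fuzzy Difference-in-Discontinuities without Equal Jumps:\\
Necessary and Sufficient Conditions for Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the average effects of a new policy that are identified when older policies are assigned, with imperfect compliance, at the same cutoff. We allow any number of confounding policies, unequal jumps in take-up, arbitrary interactions and selection on unobservables. The main result is a necessary and sufficient condition for point identification, stated in terms of a graph that is computed from the data. In the usual monotone design, exactly one weighted average is identified. Its weights are nonnegative if and only if everyone who takes the new policy just below the cutoff already takes the older ones. We also derive the sharp identified set for the effect on any group of compliers. The equal-jumps condition of Galindo-Silva, Som\'e and Tchuente is unnecessary without selection, and neither necessary nor sufficient with it. A counterexample shows that their local average treatment effect theorem needs a correction, which we supply.

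\noindent\textbf{Keywords:} Difference-in-Discontinuities, Fuzzy Designs, Multiple Treatments, Sharp Bounds.

\noindent\textbf{JEL classification:} C14, C21, C26.
\end{abstract}

\section{Introduction}

This paper determines what can be learned about a policy whose take-up jumps at a cutoff that other policies also use. The researcher observes a young cohort, which has access to all of the policies, and an old cohort, which has access only to the confounding ones. \citet{GST}, henceforth GST, call this a fuzzy difference-in-discontinuities design. They consider one confounder and assume that the probabilities of taking the new policy, the old policy and both policies jump by the same amount. Their Theorem 1 shows that a difference of two Wald ratios then equals the average treatment effect (ATE), provided there is no selection on unobservables. Their Theorem 4 states that, with selection, it equals the local average treatment effect (LATE) for individuals who comply with both policies.

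We remove the equal-jumps condition. Without selection, a different pair of ratios identifies the ATE under GST's remaining assumptions (Theorem \ref{t:ate}). With selection, we find every weighted average of the policy's effects across compliance types that is point identified (Theorem \ref{t:main}). This result needs no monotonicity. It covers any finite number of confounders and any finite set of linear restrictions on their type-specific mean effects. In the monotone design, only one average is identified, and a one-sided, observable condition decides whether its weights are nonnegative (Theorem \ref{t:mono}). We then give the sharp identified set for every complier group (Theorem \ref{t:set}). These results also show that GST's Theorem 4 is incorrect as stated. Under equal jumps, and degenerate cases aside, its target is identified only when the two policies have the same participants.

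Our analysis continues the work on sharp designs of \citet{Grembi} and \citet{Eggers}. \citet{Picchetti} and \citet{Leventer} add inference, sensitivity analysis and multiple periods, again for sharp assignment. For fuzzy assignment, \citet{Millan} gives sufficient conditions for a LATE that apply even when participation in the confounding policies is unobserved. GST's Theorem 3 replaces equal jumps with additive effects. The ratio singled out by our Theorem \ref{t:mono} already appears there. What is new is its uniqueness, and the exact condition under which it has nonnegative weights when there is both selection and interaction.

The paper also relates to instrumental variables with several treatments \citep{Kline,Heckman,Nibbering}. \citet{Goff} characterizes the effects that are identified for all data distributions when outcomes are unrestricted. Our design rests on a restriction on outcomes, and our condition applies to each data distribution separately. \citet{NPS} allow convex restrictions and show that a moment is identified if and only if its integrand lies in the closure of the range of a linear map. We use a duality argument of the same kind and solve the resulting problem explicitly. \citet{Caetano} characterize the identified weighted LATEs in a fuzzy discontinuity design with one treatment and covariates. The set of feasible type shares used below is due to \citet{Kwon}. Our bounds use the trimming arguments of \citet{Horowitz}, \citet{Lee} and \citet{Huber}; see also \citet{Eff} for sharp bounds on effects within response types.

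Section 2 presents the theory. Section 3 gives the counterexample and a worked example with unequal jumps. Section 4 concludes.

\section{Theory: Identified Policy Effects When Other Policies Share the Cutoff}

Let $X$ be the forcing variable and $t$ the cutoff. The policy of interest is $O\in\{0,1\}$. The confounder $M$ takes finitely many values, so it may be a vector of policies. We call $D=(O,M)$ the individual's \emph{state}. Potential outcomes are $Y(o,m)$, the observed outcome is $Y=Y(D)$, and
\[
\delta(m)=Y(1,m)-Y(0,m)
\]
is the effect of the policy when the confounder is held at $m$. Unmarked variables refer to the young cohort. Barred variables refer to the old cohort, in which $O=0$. For any variable $Z$, write
\[
\Delta Z=\lim_{x\downarrow t}E[Z|X=x]-\lim_{x\uparrow t}E[Z|X=x].
\]
We write $E[Z;F]$ for the expectation of $Z$ times the indicator of an event $F$.

When $M$ is binary, let $T=OM$ and $\beta=\Delta\bar Y/\Delta\bar M$. GST's estimand is $\tau^{FRD}=\Delta Y/\Delta T-\beta$, and their equal-jumps condition is
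\begin{equation}\label{e:equal}
\Delta O=\Delta T=\Delta M .
\end{equation}
We treat the case without selection first, since it is short, and then allow selection on unobservables.

\subsection{Point Identification}

\textbf{Assumption 1.} $M$ is binary, and: (i) in each cohort, $E[Y(o,m)|X=x]$ is continuous at $t$; (ii) in each cohort, $(O,M)$ is independent of each $Y(o,m)$ given $X=x$, for $x$ near $t$; (iii) $E[Y(0,1)-Y(0,0)|X=t]$ is the same in both cohorts; (iv) the treatment probabilities have one-sided limits at $t$, and $\Delta O$, $\Delta T$ and $\Delta\bar M$ are nonzero.

\medskip
These conditions are contained in GST's Assumptions 1 to 4. They involve neither (\ref{e:equal}) nor additivity.

\begin{thm}\label{t:ate}
(Identification of the ATE without equal jumps): Under Assumption 1,
\[
E[\delta(1)|X=t]=\frac{\Delta(TY)}{\Delta T}-\frac{\Delta\big[(1-O)\{Y+\beta(1-M)\}\big]}{\Delta(1-O)} .
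\]
\end{thm}

\begin{proof}[\textbf{Proof}]
Let $\mu_{om}(x)=E[Y(o,m)|X=x]$. In the old cohort, (ii) gives $E[\bar Y|x]=\bar\mu_{00}(x)+E[\bar M|x]\{\bar\mu_{01}(x)-\bar\mu_{00}(x)\}$. Hence $\beta=\mu_{01}(t)-\mu_{00}(t)$, by (i) and (iii). In the young cohort, $E[TY|x]=E[T|x]\mu_{11}(x)$, so the first ratio is $\mu_{11}(t)$. Also,
\[
E\big[(1-O)\{Y+\beta(1-M)\}\,\big|\,x\big]=E[1-O|x]\,\mu_{01}(x)+P(O=M=0|x)\{\mu_{00}(x)+\beta-\mu_{01}(x)\}.
\]
The last term tends to zero as $x\to t$, so the second ratio is $\mu_{01}(t)$.
\end{proof}

From now on we drop Assumption 1. Each young individual has a \emph{type} $G=(D_0,D_1)$. Here $D_0=(O_0,M_0)$ is the state chosen if $X\le t$, and $D_1=(O_1,M_1)$ is the state chosen if $X>t$. Type $(u,v)$ has \emph{origin} $u$ and \emph{destination} $v$, and \emph{visits} these states. It is a \emph{stayer} if $u=v$ and a \emph{mover} otherwise.

\bigskip
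\textbf{Assumption 2.} $G$ lies in a known set $\G$ that contains all stayers. Potential outcomes lie in a known Borel set $\Y\subseteq\R$ with at least two points. As $x\to t$, the law of $(G,(Y(u))_u)$ given $X=x$ converges, weakly and in first absolute moments, to an integrable law.

\medskip
This assumption permits any dependence between types and potential outcomes. It replaces the local independence in GST's Assumption 6(i) with continuity, but applies to outcome levels as well as to their differences. Expectations of latent variables below refer to the limit law. The effect of the change in the confounder, in the absence of the new policy, is
\[
\eta=Y(0,M_1)-Y(0,M_0).
\]
The old cohort is used only to restrict this effect.

\bigskip
\textbf{Assumption 3.} $E[a(G)\eta-b(G)]=0$ for known functions $a,b:\G\to\R^k$, which may depend on the observed distributions.

\medskip
\textbf{Assumption 3$'$.} $E[\eta]=\kappa$ for a known number $\kappa$.

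\medskip
Assumption 3$'$ is the leading case of Assumption 3, with $k=1$, $a=1$ and $b=\kappa$. With one monotone confounder, GST's Assumption 6(iii) says that its compliers have mean effect $\beta$ in both cohorts. This is Assumption 3$'$ with $\kappa=\beta\Delta M$. A constant confounding discontinuity, as in \citet{Grembi}, is $\kappa=\Delta\bar Y$. Assumption 3 also covers much stronger restrictions, such as a known mean of $\eta$ within every type.

The data reveal the measures
\[
P_u^-=P(D_0=u,\ Y(u)\in\cdot\,),\qquad P_u^+=P(D_1=u,\ Y(u)\in\cdot\,),
\]
which are the one-sided limits of $P(D=u,Y\in\cdot\,|X=x)$. Let $p_u^\pm$ be their masses. Let $W_u$ be the largest measure below both (its density is the minimum of their densities), and let $w_u$ be its mass. Denote by $\Q_0$ the set of integrable laws of $(G,(Y(u))_u)$ that respect $\G$ and $\Y$ and reproduce all the $P_u^\pm$. Put
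\[
\Psi(Q)=E_Q[a(G)\eta-b(G)],\qquad \Q=\{Q\in\Q_0:\Psi(Q)=0\}.
\]
Both sets are convex. The \emph{identified set} of a parameter is its range over the laws in $\Q$ for which it is defined.\footnote{Data away from the cutoff exclude no $Q\in\Q$. For $x>t$, let $p_u(x)=P(D=u|X=x)$, let $F_{ux}$ be the law of $Y$ given $D=u$ and $X=x$, and let $r_x=\min\{p_u(x)/p_u^+:p_u^+>0\}$. With probability $r_x$, draw from $Q$ and replace $Y(D_1)$ with the value in $F_{D_1x}$ that has the same randomized rank given $D_1$. Give the remaining mass $p_u(x)-r_xp_u^+$ to stayers at $u$ whose potential outcomes all equal one draw from $F_{ux}$. This law reproduces the data at $x$. It converges to $Q$ as Assumption 2 requires, because $r_x\to1$ and the observed laws converge weakly and in first absolute moments. The case $x<t$ is symmetric.} Define the polytope of type shares
\[
\Pi=\Big\{\pi\in\R_+^{\G}:\ \sum_v\pi_{uv}=p_u^-,\ \ \sum_v\pi_{vu}=p_u^+,\ \ \pi_{uu}\le w_u\ \text{ for all }u\Big\}.
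\]
Given $\pi$, an \emph{allocation at $u$} consists of measures $S_u$, $\nu^-_{uv}$ and $\nu^+_{vu}$ ($v\ne u$), with masses $\pi_{uu}$, $\pi_{uv}$ and $\pi_{vu}$, such that
\begin{equation}\label{e:alloc}
S_u+\sum_{v\neq u}\nu^-_{uv}=P_u^-,\qquad S_u+\sum_{v\ne u}\nu^+_{vu}=P_u^+ .
\end{equation}
It assigns the outcomes observed at $u$ to those who stay, leave and arrive. Let $\Y_c$ be the convex hull of $\Y$. The next lemma is a form of the sharpness result of \citet{Kwon}.

\begin{lem}\label{l:free}
(Laws that match the data):
\begin{enumerate}
\item[a)] Every $Q\in\Q_0$ has type shares in $\Pi$ and induces an allocation at each state, with $S_u\le W_u$.
\item[b)] Fix $\pi\in\Pi$. Every $S_u\le W_u$ of mass $\pi_{uu}$ is part of an allocation at $u$. Choose any allocation at each state. For each type $g$ with $\pi_g>0$ and each state $u$ that it does not visit, choose any value in $\Y_c$ for $E[Y(u)|G=g]$. Then some $Q\in\Q_0$ with shares $\pi$ realizes all of these choices.
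\end{enumerate}
\end{lem}

\begin{proof}[\textbf{Proof}]
For a), let $S_u$, $\nu^-_{uv}$ and $\nu^+_{vu}$ be $Q(G=g,Y(u)\in\cdot\,)$ for $g=(u,u)$, $(u,v)$ and $(v,u)$. Then (\ref{e:alloc}) holds. It implies $S_u\le W_u$ and $\pi\in\Pi$.

For b), the measures $P_u^\pm-S_u$ are nonnegative and have the total masses that (\ref{e:alloc}) requires, so they can be split in proportion to the shares. Given the allocations, draw $G$ from $\pi$ and then draw the potential outcomes independently. For a stayer at $u$, draw $Y(u)$ from $S_u/\pi_{uu}$. For a mover $(u,v)$, draw $Y(u)$ from $\nu^-_{uv}/\pi_{uv}$ and $Y(v)$ from $\nu^+_{uv}/\pi_{uv}$. Draw each other outcome from a law on at most two points of $\Y$ with the chosen mean. By (\ref{e:alloc}), the result is in $\Q_0$.
\end{proof}

We consider all weighted averages of the policy's effects. For real weights $\omega(g,m)$, let
\[
N_\omega=E\Big[\sum_m\omega(G,m)\delta(m)\Big],\qquad R_\omega=E\Big[\sum_m\omega(G,m)\Big],\qquad \theta_\omega=N_\omega/R_\omega .
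\]
The parameter $\theta_\omega$ is defined when $R_\omega>0$, and we only consider weights for which this holds at some $Q\in\Q$. The class includes the ATE and the LATE of any set of types. The weights
\[
\omega^*(G,m)=O_1\,1\{m=M_1\}-O_0\,1\{m=M_0\}
\]
play a special role. Since $Y(D_j)=Y(0,M_j)+O_j\delta(M_j)$,
\begin{equation}\label{e:star}
\sum_m\omega^*(G,m)\delta(m)=Y(D_1)-Y(D_0)-\eta .
\end{equation}
This is a version of the split into direct and indirect effects of \citet{Robins}.

Identification depends on the following graph. A type $g$ is \emph{active} if $\pi_g>0$ for some $\pi\in\Pi$. A state $u$ is \emph{loose} if $0<\pi_{uu}<w_u$ for some $\pi\in\Pi$. Both properties can be checked by linear programming. Two active movers are \emph{linked} if they have the same origin, or the same destination, or if one enters a loose state that the other leaves. We call the connected components \emph{blocks}.

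Let $V_u=W_u$ if $(u,u)$ is active, and $V_u=0$ otherwise. For a block $B$ and a variable $Z=z(Y,D)$, define the observable quantity
\begin{equation}\label{e:block}
\Delta_BZ=\sum_{u\text{ a destination in }B}\int z(y,u)\,d(P_u^+-V_u)-\sum_{u\text{ an origin in }B}\int z(y,u)\,d(P_u^--V_u).
\end{equation}

\textbf{Assumption 4.} (i) For each active type $g$ and each state $u$ that it visits, some $Q\in\Q_0$ has $\pi_g>0$ and makes $Y(u)$ nonconstant given $G=g$. (ii) Zero is in the relative interior of $\Psi(\Q_0)$.

\medskip
Assumption 4 is used only for necessity. It excludes identification that comes from constant outcomes, or from a restriction at the edge of what the data allow. Part (i) holds whenever the $P_u^\pm$ have no atoms. Under Assumption 3$'$, part (ii) holds if $\Y=\R$ and some active type has $O_1=1$ and $M_0\ne M_1$, since Lemma \ref{l:free} then gives $\Psi(\Q_0)=\R$. For finite $\Y$, both parts hold if some $Q\in\Q$ has full support within every active type. Indeed, $(1+\epsilon)Q-\epsilon Q'$ is then in $\Q_0$ for every $Q'\in\Q_0$ and small $\epsilon>0$.

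\begin{thm}\label{t:main}
(Characterization of the identified average effects): Let Assumptions 2 and 3 hold. Suppose there are $\lambda\in\R^k$ and one number $c_B$ for each block such that, with $c(g)=c_B$ for $g\in B$ and $c(g)=0$ for stayers,
\begin{enumerate}
\item[(i)] $\omega(g,\cdot)=c(g)\,\omega^*(g,\cdot)$ for every active $g$;
\item[(ii)] $c(g)=\lambda'a(g)$ for every active $g$ with $M_0\neq M_1$;
\item[(iii)] $\sum_g\pi_g\lambda'b(g)$ takes the same value $\kappa_\lambda$ at every $\pi\in\Pi$.
\end{enumerate}
Then $\theta_\omega$ is point identified, and
\begin{equation}\label{e:formula}
\theta_\omega=\frac{\sum_Bc_B\Delta_BY-\kappa_\lambda}{\sum_Bc_B\Delta_BO}.
\end{equation}
Conversely, if Assumption 4 holds and $\theta_\omega$ is point identified, then such $\lambda$ and $(c_B)$ exist. Under Assumption 3$'$, condition (iii) always holds, with $\kappa_\lambda=\lambda\kappa$.
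\end{thm}

We use the following notation for trimming. For a finite measure $\nu$ with mass $|\nu|$ and $0\le q\le|\nu|$, let $\hi_q\nu$ be its highest part of mass $q$, so that $(\hi_q\nu)(y,\infty)=\min\{q,\nu(y,\infty)\}$. Its lowest part of mass $q$ is $\lo_q\nu=\nu-\hi_{|\nu|-q}\nu$. If $0<q<|\nu|$ and $\nu$ is not concentrated at one point, then
\begin{equation}\label{e:strict}
\int y\,d\,\lo_q\nu<\int y\,d\,\hi_q\nu .
\end{equation}

\begin{proof}[\textbf{Proof}]
\emph{Step 1: block totals are identified.} We show that, for every $Q\in\Q_0$,
\begin{equation}\label{e:total}
E[Y(D_1)-Y(D_0);G\in B]=\Delta_BY,\qquad E[O_1-O_0;G\in B]=\Delta_BO .
\end{equation}
A block that contains one mover into $u$ contains all active movers into $u$. The same is true of movers out of $u$. By (\ref{e:alloc}), the left sides of (\ref{e:total}) are therefore given by (\ref{e:block}) with $S_u$ in place of $V_u$.

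If $u$ is not loose, convexity of $\Pi$ implies that $\pi_{uu}$ is identically $0$ or identically $w_u$ on $\Pi$. In both cases $S_u=V_u$. If $u$ is loose, then $\pi_{uu}<w_u\le p_u^\pm$ for some $\pi$. So $u$ has both active arrivals and active departures, and they all lie in one block. The measure $S_u$ then appears in both sums or in neither, and replacing it with $V_u$ changes nothing. This proves (\ref{e:total}).

\emph{Step 2: sufficiency.} Because $\eta=0$ when $M_0=M_1$, condition (ii) gives $c(G)\eta=\lambda'a(G)\eta$ almost surely. Multiplying (\ref{e:star}) by $c(G)$ and using (i), we obtain, on $\Q_0$,
\begin{equation}\label{e:phi}
N_\omega+\lambda'E[a(G)\eta]=E\big[c(G)\{Y(D_1)-Y(D_0)\}\big]=:\Phi,\qquad R_\omega=E[c(G)(O_1-O_0)].
\end{equation}
These identities do not require $c$ to be constant on blocks. When it is, Step 1 gives $\Phi=\sum_Bc_B\Delta_BY$ and $R_\omega=\sum_Bc_B\Delta_BO$. On $\Q$, (iii) gives $\lambda'E[a(G)\eta]=\kappa_\lambda$, and (\ref{e:formula}) follows.

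\emph{Step 3: a multiplier exists.} Now let Assumption 4 hold, and suppose that the identified set is $\{\theta\}$. Let $f=N_\omega-\theta R_\omega$, which is affine in $Q$. Any $Q\in\Q$ can be mixed, with a small weight, into a law in $\Q$ with $R_\omega>0$. Since $f$ vanishes at that law and at the mixture, $f=0$ on all of $\Q$.

Consider the convex set $\mathcal S=\{(\Psi(Q),f(Q)):Q\in\Q_0\}\subseteq\R^{k+1}$. A linear map sends the relative interior of a convex set onto the relative interior of its image \citep[Theorem 6.6]{Rock}. By Assumption 4(ii), some relative interior point of $\mathcal S$ thus has $\Psi=0$. As $f=0$ on $\Q$, this point is the origin. So $\mathcal S$ contains a neighborhood of the origin in its linear span. It contains no point $(0,\epsilon)$ with $\epsilon\ne0$, so the span excludes $(0,1)$ and lies in the graph of a linear function. Hence $f=-\lambda'\Psi$ on $\Q_0$ for some $\lambda$. That is,
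\begin{equation}\label{e:mult}
N_\omega+\lambda'E[a(G)\eta]=\theta R_\omega+\lambda'E[b(G)]\qquad\text{on }\Q_0 .
\end{equation}
The right side depends only on the type shares. So the left side is constant among laws with the same shares.

By averaging finitely many laws, choose $Q^\circ\in\Q_0$ with the following properties: every active type has a positive share and nonconstant outcomes at the states it visits, and $0<\pi^\circ_{uu}<w_u$ at every loose state. In Steps 4 and 5 we keep the shares $\pi^\circ$ fixed and modify $Q^\circ$ using Lemma \ref{l:free}.

\emph{Step 4: the form of the weights.} Let $\tilde\omega(g,m)=\omega(g,m)-\lambda'a(g)\,\omega^*(g,m)$. By (\ref{e:star}), the left side of (\ref{e:mult}) equals
\[
N_{\tilde\omega}+E\big[\lambda'a(G)\{Y(D_1)-Y(D_0)\}\big].
\]
Suppose that an active type $g$ fails to visit one of $(0,m)$ and $(1,m)$. Changing its mean outcome at that state by $\epsilon$ changes this expression by $\pm\epsilon\,\pi^\circ_g\,\tilde\omega(g,m)$. Therefore $\tilde\omega(g,m)=0$.

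A type that visits both states is a mover with $M_0=M_1=m$. For such a type, $\omega^*(g,\cdot)$ is $\pm1$ at $m$ and zero elsewhere. In every case, then, $\omega(g,\cdot)=c(g)\omega^*(g,\cdot)$ for some number $c(g)$. We can take $c(g)=\lambda'a(g)$ when $M_0\ne M_1$, and $c(g)=0$ for stayers, for which $\omega^*=0$. This gives (i) and (ii). By (\ref{e:phi}), $\Phi$ is constant among the laws in $\Q_0$ with shares $\pi^\circ$.

\emph{Step 5: $c$ is constant on blocks.} Let $g\ne g'$ be active movers with the same origin, and let $\nu=\nu_g^-+\nu_{g'}^-$ under $Q^\circ$. Give $g$ either $\lo_{\pi^\circ_g}\nu$ or $\hi_{\pi^\circ_g}\nu$, and give $g'$ the rest of $\nu$. By (\ref{e:strict}), the two resulting values of $\Phi$ differ by $c(g)-c(g')$ times a nonzero number. Thus $c(g)=c(g')$. The same argument applies to a common destination.

At a loose state $u$, all arrivals now share one value $c_{\rm in}$, and all departures share one value $c_{\rm out}$. The allocation at $u$ contributes
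\[
c_{\rm in}\int y\,d(P_u^+-S_u)-c_{\rm out}\int y\,d(P_u^--S_u)
\]
to $\Phi$. The measure $W_u\ge S^\circ_u$ is not concentrated at one point, and $0<\pi^\circ_{uu}<w_u$. Comparing $S_u=\lo_{\pi^\circ_{uu}}W_u$ with $S_u=\hi_{\pi^\circ_{uu}}W_u$ and using (\ref{e:strict}), we get $c_{\rm in}=c_{\rm out}$. So $c$ is constant on blocks.

By Step 1 and (\ref{e:phi}), both $\Phi$ and $R_\omega$ are now constant on all of $\Q_0$. Equation (\ref{e:mult}) shows that $\lambda'E[b(G)]$ is constant on $\Q_0$ too. By Lemma \ref{l:free}, this is (iii).
\end{proof}

To see the role of loose states, suppose that $M$ is binary, write $om$ for the state $(o,m)$, and let the only active movers be $00\to01$ and $01\to11$. If nobody can stay at $01$, there are two blocks. The effect on the second type is then identified with $\lambda=0$, that is, without the old cohort. If $01$ is loose, the blocks merge and the old cohort is needed.

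We now specialize to GST's design, with any number of confounders.

\bigskip
\textbf{Assumption 5.} $M\in\{0,1\}^K$ and $\G=\{(u,v):u\le v\text{ componentwise}\}$. The joint compliers $J=(\zero,\one)$, who move from no policy to all policies, have a positive share.

\medskip
For $K=1$ this is GST's monotonicity condition, together with the requirement that their LATE be defined. Let $C$ be the set of types with $O_0<O_1$, the \emph{compliers}. Let $A$ be the set of types with $O_0=O_1=1$ and $M_0\ne M_1$. For $H\subseteq C$, define
\[
\LATE_H=E[\delta(M_1)\,|\,G\in H].
\]
GST's target is $\LATE_J$. The relevant condition on take-up turns out to be
\begin{equation}\label{e:nest}
p_u^-=0\quad\text{for every state }u=(1,m)\ne\one .
\end{equation}
It holds, for example, if the new policy is unavailable below the cutoff, or if it is open only to participants in the older policies. It imposes no equality between the jumps.

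\begin{thm}\label{t:mono}
(The unique identified average in the monotone design): Let Assumptions 2, 3$'$ and 5 hold, and let $\tau^*=(\Delta Y-\kappa)/\Delta O$.
\begin{enumerate}
\item[a)] $\tau^*=\theta_{\omega^*}=\LATE_C+E[\delta(M_1)-\delta(M_0);G\in A]/\Delta O$. If (\ref{e:nest}) holds, then $\tau^*=\LATE_C$.
\end{enumerate}
If Assumption 4 also holds, then:
\begin{enumerate}
\item[b)] $\theta_\omega$ is point identified if and only if $\omega$ is a positive multiple of $\omega^*$ on the active types.
\item[c)] Some average with nonnegative weights is point identified if and only if (\ref{e:nest}) holds.
\item[d)] $\LATE_J$ is point identified if and only if $p_u^-=0$ for all $u\notin\{\zero,\one\}$ and $p_u^+=0$ for all $u=(1,m)\ne\one$. It then equals $\tau^*$.
\end{enumerate}
The ``only if'' statements remain true when Assumption 3$'$ is replaced with any restrictions that satisfy Assumptions 3 and 4.
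\end{thm}

\begin{proof}[\textbf{Proof}]
The left side of (\ref{e:star}) equals $\delta(M_1)$ on $C$, equals $\delta(M_1)-\delta(M_0)$ on $A$, and is zero elsewhere. The right side has mean $\Delta Y-\kappa$. Also $R_{\omega^*}=\Delta O=P(G\in C)>0$. Under (\ref{e:nest}), no type in $A$ is active. This proves a).

Next, suppose that $(u,v)$ is active, with $u\ne\one$ and $v\ne\zero$. Take $\pi\in\Pi$ that is positive on all active types. Remove a small mass from each of $(u,v)$ and $J$, and add it to each of $(u,\one)$ and $(\zero,v)$. The marginals are unchanged and no stayer gains mass, so the result is in $\Pi$. Hence $(u,\one)$ and $(\zero,v)$ are active. Since $J$ itself is active, it follows that
\begin{equation}\label{e:exch}
(u,\one)\text{ is active if }u\ne\one\text{ and }p_u^->0;\qquad(\zero,v)\text{ is active if }v\ne\zero\text{ and }p_v^+>0 .
\end{equation}
Every active mover $(u,v)$ thus shares its destination with the active mover $(\zero,v)$, which shares its origin with $J$. So there is a single block. By Theorem \ref{t:main}, identification requires $\omega=c\,\omega^*$ on the active types, whatever $a$ and $b$ are. Here $c>0$, because $R_\omega=c\,\Delta O$. Together with a), this proves b).

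The weights $\omega^*(g,\cdot)$ have a negative entry exactly when $g\in A$. By (\ref{e:exch}), some type in $A$ is active when (\ref{e:nest}) fails. This proves c).

Finally, $\LATE_J$ has weights $1\{g=J\}\,\omega^*(g,m)$. These are a multiple of $\omega^*$ if and only if $J$ is the only active mover with $O_1=1$. Under the conditions in d), all active movers start at $\zero$, and those with $O_1=1$ end at $\one$. If one of the conditions fails, (\ref{e:exch}) gives a second active mover with $O_1=1$. This proves d).
\end{proof}

The last sentence of the theorem shows that better information on the confounder does not enlarge the set of identified averages. Under Assumption 4, even knowing the mean of $\eta$ for every type leaves $\theta_{\omega^*}$ as the only one. The following corollary replaces GST's Theorem 4.

\begin{cor}\label{c:gst}
(What equal jumps deliver): Let Assumptions 2, 3$'$ and 5 hold with $K=1$ and $\kappa=\beta\Delta M$, and suppose that (\ref{e:equal}) holds. Then $\tau^{FRD}=\tau^*$, and this equals $\LATE_C$ if $p_{10}^-=0$. Under Assumption 4, $\LATE_J$ is point identified if and only if $p_{10}^\pm=p_{01}^\pm=0$, that is, $O=M$ on both sides of the cutoff.
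\end{cor}

\begin{proof}[\textbf{Proof}]
By (\ref{e:equal}), $\tau^*=\Delta Y/\Delta T-\beta$. Moreover, $\Delta O-\Delta T=p_{10}^+-p_{10}^-$ and $\Delta M-\Delta T=p_{01}^+-p_{01}^-$. So (\ref{e:equal}) says that $p_{10}^+=p_{10}^-$ and $p_{01}^+=p_{01}^-$. Now apply parts a) and d) of Theorem \ref{t:mono}.
\end{proof}

Equal jumps ensure that as many people enter each intermediate state as leave it. Under selection these are different people, and their effects need not cancel.

\subsection{Set Identification}

We now find the identified set of $\LATE_H$ for every $H\subseteq C$. Assumption 4 is not needed, the confounder need not be monotone, and the outcome may be discrete, continuous or mixed.

Fix $\pi\in\Pi$. For a state $u$ and $0\le q\le p_u^\pm-\pi_{uu}$, define
\[
I_u^\pm(q)=\Big[\int y\,d\,\lo_q\big(P_u^\pm-\hi_{\pi_{uu}}W_u\big),\ \ \int y\,d\,\hi_q\big(P_u^\pm-\lo_{\pi_{uu}}W_u\big)\Big].
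\]
Each endpoint trims twice. It first removes the stayers from one end of the overlap, and then takes mass $q$ from the other end of what remains. Let $e_m=((0,m),(1,m))$. For $F\subseteq C$, put
\begin{align*}
\I^1_F(\pi)&=\sum_mI^+_{(1,m)}\big(\pi\{g\in F:M_1=m\}\big),\\
\I^0_F(\pi)&=\pi\{g\in F:M_0\ne M_1\}\,\Y_c+\sum_{m:\,e_m\in F}I^-_{(0,m)}(\pi_{e_m}).
\end{align*}
Sums, differences and multiples of sets are taken elementwise, and an empty sum is $\{0\}$. Finally, let $\kappa_0=\kappa-\Delta[(1-O)Y]$.

\begin{thm}\label{t:set}
(Sharp identified sets for complier effects): Let Assumptions 2 and 3$'$ hold, with $O_0\le O_1$ for all types in $\G$. For $H\subseteq C$, the identified set of $\LATE_H$ is
\[
\Theta_H=\bigcup_{\pi\in\Pi:\ \pi(H)>0}\frac{1}{\pi(H)}\Big[\I^1_H(\pi)-\Big\{\I^0_H(\pi)\cap\big(\kappa_0-\I^0_{C\setminus H}(\pi)-\pi(A)(\Y_c-\Y_c)\big)\Big\}\Big].
\]
\end{thm}

\begin{proof}[\textbf{Proof}]
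Fix $\pi\in\Pi$. Let $F$ be a set of movers with destination $u$ and total share $q$, and write $s=\pi_{uu}$. We first show that $E[Y(u);G\in F]$ ranges over exactly $I_u^+(q)$ as the allocation at $u$ varies.

The measure $W_u-S_u$ is nonnegative with mass $w_u-s$. So for every $y$,
\[
S_u(y,\infty)\ge\max\{0,\,W_u(y,\infty)-(w_u-s)\}=(\lo_sW_u)(y,\infty).
\]
The measure $\nu=\sum_{g\in F}\nu_g^+$ has mass $q$ and is at most $P_u^+-S_u$. Therefore
\[
\nu(y,\infty)\le\min\{q,\,(P_u^+-\lo_sW_u)(y,\infty)\}.
\]
Thus $\nu$ is stochastically dominated by $\hi_q(P_u^+-\lo_sW_u)$, which gives the upper endpoint. It is attained by taking $S_u=\lo_sW_u$ and giving $F$ the highest part of mass $q$ of $P_u^+-S_u$. The lower endpoint is symmetric, and mixtures of the two allocations attain the values in between. The same argument gives $I_u^-(q)$ for movers with origin $u$.

Now define
\begin{align*}
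z_1&=E[Y(1,M_1);G\in H],& z_2&=E[Y(0,M_1);G\in H],\\
z_3&=E[Y(0,M_1);G\in C\setminus H],& z_4&=E[\eta;G\in A].
\end{align*}
The value of $z_1$ depends only on the allocations at the states $(1,m)$. The contribution of $e_m$, which enters only one of $z_2$ and $z_3$, depends only on the allocation at $(0,m)$. The other contributions to $z_2$, $z_3$ and $z_4$ are means of outcomes at unvisited states, and each pair of a type and a state appears at most once. By Lemma \ref{l:free}, all of these can be chosen separately. Hence, over the laws in $\Q_0$ with shares $\pi$, the vector $(z_1,z_2,z_3,z_4)$ ranges over exactly
\[
\I_H^1(\pi)\times\I_H^0(\pi)\times\I^0_{C\setminus H}(\pi)\times\pi(A)(\Y_c-\Y_c).
\]
For each individual,
\[
\eta-\{(1-O_1)Y(D_1)-(1-O_0)Y(D_0)\}=O_1Y(0,M_1)-O_0Y(0,M_0).
\]
Taking expectations shows that Assumption 3$'$ is equivalent to $z_2+z_3+z_4=\kappa_0$. Since $\LATE_H=(z_1-z_2)/\pi(H)$, the formula follows by taking the union over $\pi$.
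\end{proof}

Under Assumption 5 with $K=1$, the shares of stayers at $01$ and at $10$ determine $\pi$, so the union runs over two scalars. For any $K$, if $\Y=\R$ and (\ref{e:nest}) fails, some $\pi$ has $\pi_J>0$ and $\pi(A)>0$, and so $\Theta_J=\Theta_C=\R$. In that case, a bound on the interaction between the policies restores information about $\LATE_C$.

\begin{cor}\label{c:int}
(Bounded interaction): Let Assumptions 2, 3$'$ and 5 hold with $\Y=\R$. Suppose also that $|E[\delta(M_1)-\delta(M_0);G\in A]|\le\rho\,P(G\in A)$ for a known $\rho\ge0$. Then the identified set of $\LATE_C$ is an interval with endpoints
\[
\tau^*\pm\frac{\rho}{\Delta O}\max_{\pi\in\Pi}\pi(A).
\]
\end{cor}

\begin{proof}[\textbf{Proof}]
The bounds are valid by Theorem \ref{t:mono} a). Take $\pi\in\Pi$ with $\pi_J>0$. Types in $A$ do not visit $(0,M_1)$, so Lemma \ref{l:free} lets us give the interaction term any value in $[-\rho\pi(A),\rho\pi(A)]$. We can then restore Assumption 3$'$ by changing the mean of $Y(0,M_1)$ for type $J$. Such $\pi$ are dense in $\Pi$, which proves the claim.
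\end{proof}

The case $\rho=0$ extends the additive result in GST's Theorem 3 a) to selection on unobservables. Additivity is needed only on average, and only among the types in $A$.

\subsection{Estimation and Inference}

The estimand of Theorem \ref{t:ate} and $\tau^*$ are smooth functions of one-sided limits, so the local linear methods of \citet{Hahn} apply. With one confounder, $\tau^*=\Delta(Y-\beta M)/\Delta O$. This is an ordinary fuzzy discontinuity ratio for an adjusted outcome, although its standard error must include the error in $\beta$.

For $\Theta_H$, a standard projection argument is available when $\Y$ is finite. A law is then a probability vector $q$. The vector $d=((P_u^-),(P_u^+),\kappa)$ satisfies $d=\Gamma q$, where the matrix $\Gamma$ depends only on $\G$ and $\Y$. Given an estimate $\hat d$ and a radius $\varepsilon$, let $\hat\Theta_H$ be the set of values of $\LATE_H(q)$ over probability vectors with $q(G\in H)>0$ and $\|\Gamma q-\hat d\|_\infty\le\varepsilon$. Its endpoints solve linear-fractional programs.

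\begin{thm}\label{t:inf}
(Coverage of the sharp set): In the setting of Theorem \ref{t:set}, let $\Y$ be finite. On the event $\|\hat d-d\|_\infty\le\varepsilon$, we have $\Theta_H\subseteq\hat\Theta_H$. If $Q(G\in H)\ge h>0$ for all $Q\in\Q$, then on the same event every point of $\hat\Theta_H$ is within $L\varepsilon/h$ of $\Theta_H$, where $L$ depends only on $\G$ and $\Y$.
\end{thm}

\begin{proof}[\textbf{Proof}]
Every $q\in\Q$ has $\Gamma q=d$, which gives the inclusion. By \citet{Hoffman}, the distance from a point to the nonempty solution set of a system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix. So each $q$ used in $\hat\Theta_H$ has a $q'\in\Q$ with $\|q-q'\|_1\le L_0\varepsilon$. Let $\theta=\LATE_H(q)$ and $r=\max\Y-\min\Y$. Since $E_q[\delta(M_1)-\theta;G\in H]=0$ and $|\delta(M_1)-\theta|\le2r$,
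\[
|\LATE_H(q')-\theta|=\frac{|(E_{q'}-E_q)[\delta(M_1)-\theta;G\in H]|}{q'(G\in H)}\le\frac{2rL_0\varepsilon}{h}.\qedhere
\]
\end{proof}

Simultaneous confidence intervals for $d$ therefore give a confidence set for $\Theta_H$ with the same level and rate. No preliminary test of (\ref{e:equal}) or (\ref{e:nest}) is required.

\section{Numerical Application: The Role of Equal Jumps}

Both examples below have one confounder and a binary outcome. They are constructed populations, not estimates.

\subsection{Equal Jumps Are Not Sufficient}

Let types and potential outcomes be independent of $X$, with $Y(0,0)=Y(0,1)=0$ for everyone. In the old cohort, $3/5$ of individuals take $M$ only above the cutoff and the others never take it, so $\beta=0$. The young cohort is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Type & Share & $Y(1,0)$ & $Y(1,1)$\\\hline
$00\to11$ & $1/5$ & 1 & 1\\
$00\to10$ & $2/5$ & 0 & 0\\
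$10\to11$ & $2/5$ & 1 & 0\\\hline
\end{tabular}
\end{center}
Here $\Delta O=\Delta M=\Delta T=3/5$, and all the hypotheses of GST's Theorem 4 hold. So does their inclusion condition $O\ge M$. The policy lowers nobody's outcome, and $\LATE_J=1$. Yet $\Delta Y=1/5-2/5$, so
\[
\tau^{FRD}=-1/3 .
\]
Their proof multiplies the joint compliers' effect by $\Delta T$, although $\Delta T$ also counts the types $10\to11$ and $01\to11$. By Corollary \ref{c:gst}, the inclusion that protects the estimand under selection is the reverse one, $O\le M$. The population it then describes is $C$.

\subsection{Equal Jumps Are Not Necessary}

Suppose that $\beta=-0.4$ and that the young cohort has the following limits.
\begin{center}
\begin{tabular}{lcccc}
\hline
State $u$ & $p_u^-$ & $P_u^-\{1\}$ & $p_u^+$ & $P_u^+\{1\}$\\\hline
$00$ & 0.95 & 0.40 & 0.35 & 0.10\\
$01$ & 0.05 & 0.02 & 0.25 & 0.04\\
$11$ & 0 & 0 & 0.40 & 0.10\\\hline
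\end{tabular}
\end{center}
Then $\Delta M=0.6$, $\Delta O=\Delta T=0.4$, $\Delta Y=-0.18$ and $\kappa=-0.24$. Condition (\ref{e:nest}) holds, so $\LATE_C=\tau^*=0.15$ under any pattern of selection and interaction. By contrast, $\tau^{FRD}=-0.05$.

To bound $\LATE_J$, let $z$ be the share of the type $01\to11$. It ranges over $[0,0.05]$, and $\pi_J=0.4-z$. We have $\kappa_0=0.04$,
\[
\I^1_J=[0.10-z,\ 0.10],\qquad \I^0_{C\setminus J}=[\max\{z-0.03,0\},\ \min\{z,0.02\}].
\]
The intersection with $\I^0_J=[0,0.4-z]$ does not bind. Theorem \ref{t:set} gives
\[
\Theta_J=\bigcup_{0\le z\le0.05}\Big[\frac{0.06-\min\{z,0.03\}}{0.4-z},\ \frac{0.06+\min\{z,0.02\}}{0.4-z}\Big]=\Big[\frac3{37},\frac8{35}\Big]\approx[0.081,0.229].
\]
The sign of GST's target is identified, and it is opposite to the sign of $\tau^{FRD}$.

\section{Discussion and Conclusion}

Identification in a fuzzy difference-in-discontinuities design depends on which movements between treatment states the data allow. In the monotone design, the practical rule is to estimate $\tau^*$ and to check whether anyone just below the cutoff takes the new policy without all of the older ones. If nobody does, $\tau^*$ is the average effect on the policy's compliers. If some do, then outside degenerate cases no average with nonnegative weights is point identified, and Theorem \ref{t:set} and Corollary \ref{c:int} describe what can still be learned.

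The counterexample does not affect GST's estimates for the Affordable Care Act. Their estimating equation identifies the new policy with Medicare enrollment in 2014, so $O=M$ in the young cohort. In this case $\tau^{FRD}$, $\LATE_C$ and $\LATE_J$ coincide. Our results matter when the new benefit has a take-up decision of its own, as with an optional supplement.

The characterization concerns mean effects whose weights depend on the compliance type. The explicit bounds require monotone take-up of the new policy and a single restriction from the old cohort. Inference on those bounds with a continuous outcome requires estimating the overlap measures $W_u$, and is not treated here.

\begin{thebibliography}{99}

\bibitem[Caetano et~al.(2026)]{Caetano}
Caetano, C., Caetano, G. and Escanciano, J.~C. (2026). Identification and estimation in fuzzy regression discontinuity designs with covariates. arXiv:2602.01417.

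\bibitem[Efficient Estimation of Sharp Bounds(2026)]{Eff}
Efficient estimation of sharp bounds in a class of potential outcomes models (2026). arXiv:2612.38350.

\bibitem[Eggers et~al.(2018)]{Eggers}
Eggers, A.~C., Freier, R., Grembi, V. and Nannicini, T. (2018). Regression discontinuity designs based on population thresholds: Pitfalls and solutions. \textit{American Journal of Political Science}, \textbf{62}, 210--229.

\bibitem[Galindo-Silva et~al.(2021)]{GST}
Galindo-Silva, H., Som\'e, N.~H. and Tchuente, G. (2021). Fuzzy difference-in-discontinuities: Identification theory and application to the Affordable Care Act. arXiv:1812.06537, version of April 2021.

\bibitem[Goff(2024)]{Goff}
Goff, L. (2024). When does IV identification not restrict outcomes? arXiv:2406.02835.

\bibitem[Grembi et~al.(2016)]{Grembi}
Grembi, V., Nannicini, T. and Troiano, U. (2016). Do fiscal rules matter? \textit{American Economic Journal: Applied Economics}, \textbf{8}(3), 1--30.

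\bibitem[Hahn et~al.(2001)]{Hahn}
Hahn, J., Todd, P. and Van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \textit{Econometrica}, \textbf{69}, 201--209.

\bibitem[Heckman and Pinto(2018)]{Heckman}
Heckman, J.~J. and Pinto, R. (2018). Unordered monotonicity. \textit{Econometrica}, \textbf{86}, 1--35.

\bibitem[Hoffman(1952)]{Hoffman}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \textit{Journal of Research of the National Bureau of Standards}, \textbf{49}, 263--265.

\bibitem[Horowitz and Manski(1995)]{Horowitz}
Horowitz, J.~L. and Manski, C.~F. (1995). Identification and robustness with contaminated and corrupted data. \textit{Econometrica}, \textbf{63}, 281--302.

\bibitem[Huber et~al.(2017)]{Huber}
Huber, M., Laffers, L. and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. \textit{Journal of Applied Econometrics}, \textbf{32}, 56--79.

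\bibitem[Kline and Walters(2016)]{Kline}
Kline, P. and Walters, C.~R. (2016). Evaluating public programs with close substitutes: The case of Head Start. \textit{Quarterly Journal of Economics}, \textbf{131}, 1795--1848.

\bibitem[Kwon and Roth(2026)]{Kwon}
Kwon, S. and Roth, J. (2026). Testing mechanisms. arXiv:2404.11739.

\bibitem[Lee(2009)]{Lee}
Lee, D.~S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \textit{Review of Economic Studies}, \textbf{76}, 1071--1102.

\bibitem[Leventer and Nevo(2026)]{Leventer}
Leventer, D. and Nevo, D. (2026). Correcting invalid regression discontinuity designs using multiple time-period data. arXiv:2408.05847.

\bibitem[Mill\'an-Quijano(2020)]{Millan}
Mill\'an-Quijano, J. (2020). Fuzzy difference in discontinuities. \textit{Applied Economics Letters}, \textbf{27}, 1552--1555.

\bibitem[Navjeevan et~al.(2023)]{NPS}
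Navjeevan, M., Pinto, R. and Santos, A. (2023). Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.

\bibitem[Nibbering and Oosterveen(2023)]{Nibbering}
Nibbering, D. and Oosterveen, M. (2023). Instrument-based estimation of full treatment effects with movers. arXiv:2306.07018.

\bibitem[Picchetti et~al.(2026)]{Picchetti}
Picchetti, P., Pinto, C.~C.~X. and Shinoki, S.~T. (2026). Difference-in-discontinuities: Estimation, inference and validity tests. arXiv:2405.18531.

\bibitem[Robins and Greenland(1992)]{Robins}
Robins, J.~M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \textit{Epidemiology}, \textbf{3}, 143--155.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press.

\end{thebibliography}
\end{document}
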